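# On the limits of approximate feedback passivation under sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital passivating controllers are implemented by truncating a series in the sampling period $\delta$. We study how accurate such finite designs can be. For frictionless, fully actuated mechanical systems under potential shaping, an explicit feedback of degree $m$ in $\delta$ satisfies the dissipation inequality up to $O(\delta^{4m+3})$ on bounded sets, whereas the estimate available for truncated matching is $O(\delta^{m+2})$. On the inverted pendulum, no feedback of degree $m$ with differentiable coefficients has a better order. On a chain of at least $2R+2$ pendula, the optimal order among all static feedbacks with communication radius $R$ is $8R+4$. These orders refer to the continuous-time storage. We also construct a linear $N\times N$ lattice that is passivated without communication in continuous time. For fixed $\delta<2\pi$ and odd $N\to\infty$, the least radius of a smooth, static, translation-invariant digital feedback that keeps it stable is asymptotic to $\log N/\operatorname{arccosh}(2\pi/\delta)$.

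**Keywords.** Sampled-data control, passivity-based control, distributed control, fundamental limitations.

## I. Introduction

Passivity-based control proceeds in two steps: one feedback assigns an energy function, and a second injects damping through the passive output [2]. When the input is held constant between sampling instants, the controller may supply energy that the design did not account for. The dissipation inequality is then lost.

A well-developed remedy is to redefine the output [3], [4] and to let the feedback depend on the sampling period [5], [6], [7]. Mattioni, Moreschini, Monaco and Normand-Cyrot [1] combined these ideas into a procedure for feedback passivation with the continuous-time storage. Their feedback solves an implicit matching equality. It is implemented by truncation at some degree $m$ in $\delta$, with matching error $O(\delta^{m+2})$. Later work treats energy balancing [8], underactuated systems [9], and implementations based on numerical integration [10], [11]. Networked systems are proposed in [1] as a further application. There, higher-order terms involve increasingly distant nodes, so that accuracy must be paid for in communication.

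This raises two questions. How well can passivity be preserved with a given degree, or a given communication radius? And is a fixed truncation at least sufficient for stability, whatever the size of the network?

We address the first question for frictionless, fully actuated mechanical systems under potential shaping, keeping the continuous-time storage.

- A feedback of degree $m$ violates the dissipation inequality by only $O(\delta^{4m+3})$ on bounded sets (Theorem 3.1). This is a one-sided bound, which is what passivity requires.
- The order $4m+3$ is optimal on one pendulum, among feedbacks with differentiable coefficients (Theorem 4.1).
- On a chain of at least $2R+2$ pendula, the optimal order for static feedbacks of radius $R$ is $8R+4$. The lower bound needs no regularity, and holds even if only one end node has limited information (Theorem 4.2).

The second question has a negative answer. We construct a linear lattice on which exact digital passivation is possible for every $\delta<2\pi$, but where stability under smooth, static, translation-invariant feedback requires a radius growing logarithmically with the size. We find the exact constant (Theorem 5.1). After adding an integrator at each node, no fixed linear translation-invariant controller of finite order and radius is stable uniformly in the size (Theorem 5.2).

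Our construction uses the classical Hermite–Obreschkoff formula [12]. Zhang and Kotyczka [11] use that formula to predict target trajectories and shape the input. Here it is combined with time reversal to build an output for zero-order-hold damping. For networks, Anderson, Matni and Chen [13] handle the loss of sparsity under sampling by robust design. Shin et al. [14] show that a size-independent radius suffices for sparse discrete-time networks under uniform stabilizability, detectability and graph-growth conditions. Our lattice shows that feedback passivity cannot play the role of a uniform stability margin. The Fourier and averaging reductions are those of Bamieh, Paganini and Dahleh [15]. Limitations of local control on lattices are also known in continuous time [16], whereas the ones below are caused by sampling.

Section II states the problem. Section III gives the construction, and Section IV proves its optimality on pendula. Section V presents the lattice example, and Section VI concludes.

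*Notations.* $\|\cdot\|$ is the Euclidean norm or the norm it induces on multilinear maps, and $\|\cdot\|_\infty$ is the supremum over real arguments. $\mathrm L_X$ is the Lie derivative along $X$, and $\mathrm i$ is the imaginary unit. We set $\varphi(s)=(e^s-1)/s$, with $\varphi(0)=1$. Positive constants $c,C$ may change from line to line. Plant data are smooth.

## II. Recalls and Problem Statement

### A. Feedback passivation in continuous time

Consider $\dot x=f(x)+g(x)u$, possibly with several inputs. The feedback $u=\gamma(x)+v$ is passivating, with storage $S_d$ and output $y=g^\top\nabla S_d$, if $\dot S_d\le y^\top v$. All designs in this paper are lossless, meaning that equality holds. The desired equilibrium, a minimum of $S_d$, is denoted by $x_\star$.

### B. Passivity under sampling and problem statement

Let $\Phi^\delta(x,u)$ be the state reached from $x$ after time $\delta$ under the constant input $u$, and let
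$$\Delta S_d(x,u)=S_d(\Phi^\delta(x,u))-S_d(x).$$
For any static digital feedback $u^\delta$,
$$\Delta S_d(x,u^\delta(x)+v)=\Delta S_d(x,u^\delta(x))+v^\top h_d^\delta(x,v),$$
where $h_d^\delta(x,v)=\int_0^1\nabla_u\Delta S_d(x,u^\delta(x)+sv)\,ds$ is the averaged output of [1]. Hence the closed loop is passive with storage $S_d$, for some output, if and only if $\Delta S_d(x,u^\delta(x))\le0$ for all $x$.

**Definition 2.1.** The *defect* $\varepsilon(u^\delta)\in[0,\infty]$ is the infimum of the numbers $\varepsilon\ge0$ such that
$$\Delta S_d(x,u^\delta(x))\le\varepsilon\|x-x_\star\|^2$$
on some neighborhood of $x_\star$.

**Definition 2.2.** A feedback has *degree* $m$ if $u^\delta(x)=\sum_{j=0}^m\delta^ju^j(x)$, with $u^j$ independent of $\delta$. On a graph, it has *radius* $R$ if the input of each node depends only on the states of nodes within distance $R$.

We seek the smallest defect allowed by a given degree or radius, and the smallest radius compatible with stability.

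## III. Approximate digital passivation

Consider the mechanical system
$$\dot q=\nu,\qquad M(q)\dot\nu+\Gamma(q,\nu)+\nabla V(q)=u,\tag{1}$$
where $q,\nu,u\in\mathbb R^n$, $M=M^\top\succ0$, and the Coriolis term $\Gamma$ is quadratic in $\nu$. Given an added potential $W$, set
$$V_d=V+W,\qquad S_d=\tfrac12\nu^\top M(q)\nu+V_d(q),\qquad \gamma=-\nabla W.$$
Then $\dot S_d=\nu^\top(u-\gamma(q))$.

**Assumption 1.** $M$, $M^{-1}$, each derivative of $M$, and each derivative of $V$ of order at least two are bounded on $\mathbb R^n$. Moreover, $\nabla^2W\preceq k_WI$ for some $k_W>0$.

Write the held input as $u=\gamma(q)+w$, and let $\Delta q$ be the displacement over one period. As in [3], the work of the input is $u^\top\Delta q$. Therefore
$$\Delta S_d=w^\top\Delta q+W(q+\Delta q)-W(q)-\nabla W(q)^\top\Delta q.\tag{2}$$

We recall the following identity [12], which is obtained by repeated integration by parts.

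**Proposition 3.1 (Hermite–Obreschkoff).** *Let $c_j=\binom mj\frac{(2m-j)!}{(2m)!}$. Every function $\psi\in C^{2m+1}[0,\delta]$ satisfies*
$$\sum_{j=0}^mc_j\delta^j\big[(-1)^j\psi^{(j)}(\delta)-\psi^{(j)}(0)\big]=\frac{(-1)^m}{(2m)!}\int_0^\delta t^m(\delta-t)^m\psi^{(2m+1)}(t)\,dt.\tag{3}$$

### A. The main result

For $x=(q,\nu)$, let $\nu^{(j)}(x)$ be the $j$-th time derivative of the velocity at $t=0$, along (1) with the input frozen at $\gamma(q)$. Define
$$y_m^\delta(x)=\sum_{j=0}^mc_j\delta^j\nu^{(j)}(x),\qquad u_m^\delta(x)=\gamma(q)-\kappa\,y_m^\delta(x).\tag{4}$$
For fixed $\kappa>0$ this feedback has degree $m$. At $\delta=0$ it reduces to the continuous-time law $\gamma-\kappa\nu$.

**Theorem 3.1.** *Let (1) satisfy Assumption 1, and fix $m\ge0$ and $E>0$. There exist $C,T^\star>0$ such that*
$$\Delta S_d(x,u_m^\delta(x))\le-\frac{\kappa\delta}4\|y_m^\delta(x)\|^2+C\kappa\,\delta^{4m+3}\|\nabla V_d(q)\|^2\tag{5}$$
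*whenever $0<\delta<T^\star$, $k_W\delta\le\kappa\le E$, $\|\nu\|\le E$ and $\|\nabla V_d(q)\|\le E$. The constants depend only on $m$, $E$ and the bounds in Assumption 1, and not on $n$.*

*Proof.* Under a constant input, introduce the net force $\phi=u-\nabla V(q)$. The dynamics become
$$\dot q=\nu,\qquad\dot\nu=M(q)^{-1}(\phi-\Gamma(q,\nu)),\qquad\dot\phi=-\nabla^2V(q)\nu,$$
with $\phi(0)=w-\nabla V_d(q)$. Call this vector field $X$. Both $X$ and the functions $\mathrm L_X^j\nu$ vanish at $(\nu,\phi)=0$. Their derivatives are bounded, uniformly in $q$, when $(\nu,\phi)$ is bounded. These bounds and Gronwall's inequality give all the constants below.

Fix $q$, put $\ell=\|\nabla V_d(q)\|$, and first take $w=0$. On the ball $\|\nu(0)\|\le E$, the map $\nu(0)\mapsto\nu(0)-\nu(\delta/2)$ has Lipschitz constant $O(\delta)$ and norm at most $C\delta(\|\nu(0)\|+\ell)$. For small $\delta$ it has a fixed point $\nu^\circ$, with $\|\nu^\circ\|\le C\delta\ell$.

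The trajectory from $(q,\nu^\circ)$ has zero velocity at time $\delta/2$. Since $\Gamma$ is even in $\nu$, uniqueness of solutions gives $q(\delta-t)=q(t)$. Along this trajectory, therefore,
$$\Delta q=0,\qquad(-1)^j\nu^{(j)}(\delta)=-\nu^{(j)}(0).$$
With $\psi=\nu$, the left side of (3) equals $-2\rho$, where $\rho=y_m^\delta(q,\nu^\circ)$. Along the same trajectory $\|(\nu,\phi)\|\le C\ell$, so $\|\nu^{(2m+1)}\|\le C\ell$. Hence
$$\|\rho\|\le C\delta^{2m+1}\ell.\tag{6}$$

Now take the actual velocity $\nu$. Set $e=\nu-\nu^\circ$, $y=y_m^\delta(x)$ and $w=-\kappa y$, noting that $w$ is bounded. The Jacobians of $y_m^\delta$ and of $\Delta q/\delta$ with respect to the initial velocity are $I+O(\delta)$. The Jacobian of $\Delta q/\delta$ with respect to $w$ is $O(\delta)$. Comparing with the symmetric trajectory,
$$y=\rho+e+O(\delta\|e\|),\qquad\Delta q/\delta=e+O(\delta\|e\|+\delta\|w\|).$$
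For small $\delta$, the first relation gives $\|e\|\le2(\|y\|+\|\rho\|)$. After reducing $T^\star$, the difference $r=\Delta q/\delta-y$ thus satisfies
$$\|r\|\le\tfrac12\|y\|+2\|\rho\|,\qquad\text{so}\qquad\|r\|^2\le\tfrac12\|y\|^2+8\|\rho\|^2.$$

Finally, (2) and $k_W\delta\le\kappa$ yield
$$\Delta S_d\le-\kappa\delta\,y^\top(y+r)+\frac{\kappa\delta}2\|y+r\|^2=\frac{\kappa\delta}2\big(\|r\|^2-\|y\|^2\big).$$
This is at most $-\frac{\kappa\delta}4\|y\|^2+4\kappa\delta\|\rho\|^2$, and (6) gives (5). ∎

**Remark 3.1.** The order is essentially doubled twice. First, $y_m^\delta$ need not approximate the exact output $\Delta q/\delta$ to high order. It only has to locate its zero set, which it does to order $2m+1$. Second, damping makes the energy error quadratic in the remaining mismatch.

### B. Some computational aspects

For $M=I$ and $m=2$, the controller is
$$u_2^\delta=-\nabla W-\kappa\Big(\nu-\frac\delta2\nabla V_d-\frac{\delta^2}{12}\nabla^2V\,\nu\Big),$$
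and the error in (5) is $O(\kappa\delta^{11})$. The Taylor expansion of $\Delta q/\delta$ at $w=0$ would have $1/6$ in place of $1/12$.

Suppose now that $M=I$, that $V$ is a sum of node and edge terms on a graph, and that $W$ is a sum of node terms. Then $\nu^{(0)}$ has radius $0$ and $\nu^{(1)}$ has radius $1$. For $j\ge1$, the component $\nu_i^{(j+1)}=-\frac{d^j}{dt^j}\partial_iV$ involves only $q_l,\nu_l,\dots,\nu_l^{(j-1)}$, with $l$ equal or adjacent to $i$. By induction, $u_m^\delta$ has radius $\lceil m/2\rceil$.

## IV. The case of gravity pendula

Take $n\ge1$ frictionless copies of the pendulum of [1], labelled $0,\dots,n-1$ and joined by torsional springs:
$$M=I,\qquad V=\sum_{i=0}^{n-1}(1-\cos q_i)+\frac12\sum_{i=0}^{n-2}(q_{i+1}-q_i)^2.\tag{7}$$
Let $x_\star$ be the upright rest position $q_i=\pi$, $\nu=0$. The shaping law of [1] is then $\gamma_i=2\sin q_i$, corresponding to $W=2\sum_i\cos q_i$.

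Assumption 1 holds with $k_W=2$ and with bounds independent of $n$. Writing $\tilde x=x-x_\star=(\tilde q,\nu)$, we have $\|\nabla V_d\|\le5\|\tilde q\|$. Theorem 3.1 therefore gives
$$\varepsilon(u_m^\delta)\le C\kappa\delta^{4m+3}.\tag{8}$$

Without restrictions on the feedback, exact matching is possible. Indeed, the discrete-gradient equation $u=-\int_0^1\nabla W(q+s\Delta q)\,ds$ is a contraction in $u$ for small $\delta$, and its solution gives $\Delta S_d=0$ by (2) (compare [8]). The lower bounds below are thus caused only by the restrictions on degree and radius.

Let $A$ be the Hessian of $V$ at the upright position. It is tridiagonal, its entries next to the diagonal equal $-1$, and $\|A\|\le3$. Define
$$G_1=\sum_{j\ge0}\frac{(-A)^j\delta^{2j+1}}{(2j+1)!},\qquad G_2=\sum_{j\ge0}\frac{(-A)^j\delta^{2j+2}}{(2j+2)!},\qquad\eta=G_1\nu-G_2(A+2I)\tilde q.$$

**Proposition 4.1.** *There is $T^\star>0$, independent of $n$, with the following property. For fixed $\delta<T^\star$, every static feedback $u=\gamma+w$ for (7) with finite defect satisfies $w(x_\star)=0$ and, as $x\to x_\star$,*
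$$\Delta S_d\ge\|\eta\|^2+w^\top(I+2G_2)\eta-O(\|\tilde x\|^3).\tag{9}$$

*Proof.* Since $\nabla V$ and $\nabla V_d$ are globally Lipschitz, integrating (1) twice gives, for all $x$ and $w$,
$$\big\|\Delta q-\tfrac{\delta^2}2w\big\|\le C(\delta\|\tilde x\|+\delta^4\|w\|).$$
As $\nabla^2W\succeq-2I$, it follows from (2) that, for small $\delta$,
$$\Delta S_d\ge w^\top\Delta q-\|\Delta q\|^2\ge\tfrac{\delta^2}4\|w\|^2-C\|\tilde x\|^2.$$
A finite defect thus forces $w(x_\star)=0$ and $w=O(\|\tilde x\|)$.

We may now expand (2) at $(\tilde x,w)=0$. The linear part of $\Delta q$ is $\eta+G_2w$, and the Hessian of $W$ at the upright position is $2I$. Hence
$$\Delta S_d=w^\top(\eta+G_2w)+\|\eta+G_2w\|^2+O(\|\tilde x\|^3).$$
Since $G_2\succeq0$, this implies (9). ∎

### A. Feedbacks of given degree

**Theorem 4.1.** *Let $n=1$, and let $u^\delta$ have degree $m$, with coefficients differentiable at $x_\star$. There is $c>0$, depending on the feedback, such that $\varepsilon(u^\delta)\ge c\,\delta^{4m+3}$ for all sufficiently small $\delta$.*

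*Proof.* Here $A=-1$ and $\eta=(\nu-\tilde q\tanh\frac\delta2)\sinh\delta$. The partial derivatives of $w$ at $x_\star$ are polynomials $a(\delta),b(\delta)$ of degree at most $m$. At any small $\delta$ for which the defect is finite, Proposition 4.1 gives $w=a\tilde q+b\nu+o(\|\tilde x\|)$. Letting $x\to x_\star$ along rays in (9), we obtain
$$\varepsilon(u^\delta)(\tilde q^2+\nu^2)\ge\eta^2+(1+2G_2)(a\tilde q+b\nu)\eta\qquad\text{for all }(\tilde q,\nu).\tag{10}$$
If $a$ and $b$ vanish identically, the choice $(\tilde q,\nu)=(0,1)$ gives $\varepsilon(u^\delta)\ge\delta^2$, which suffices.

Otherwise set $\sigma=a+b\tanh\frac\delta2$. The function
$$(e^\delta+1)\sigma=(a+b)e^\delta+(a-b)$$
is a nonzero solution of $D^{m+1}(D-1)^{m+1}\psi=0$, where $D=d/d\delta$. This equation has order $2m+2$, so the function vanishes at $0$ to order at most $2m+1$. Thus $|\sigma|\ge c\delta^{2m+1}$ for small $\delta$.

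Choose $c_0>0$ with $c_0|b|\le\frac12$ on $[0,1]$, and take $\tilde q=1$, $\nu=\tanh\frac\delta2+c_0\sigma$. This state is bounded as $\delta\to0$. It gives $\eta=c_0\sigma\sinh\delta$ and $a\tilde q+b\nu=(1+c_0b)\sigma$. The right side of (10) is therefore at least $c_0\delta\sigma^2/2$, which proves the claim. ∎

### B. Feedbacks of given radius

**Theorem 4.2.** *For each $R\ge0$ there exist $c,C,T^\star>0$ such that the following holds for (7), for all $n\ge2R+2$ and $0<\delta<T^\star$.*

1. *The feedback (4) with $m=2R$ and $\kappa=2\delta$ has radius $R$ and defect at most $C\delta^{8R+4}$.*
2. *Every static feedback whose component $u_0$ depends only on the states of pendula $0,\dots,R$ has defect at least $c\,\delta^{8R+4}$.*

*In the second statement the feedback may be discontinuous and may depend arbitrarily on $\delta$ and $n$. Its other components may use the whole state.*

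*Proof.* The first statement follows from (8) and Section III-B.

For the second, we construct a vector $\bar x=(\bar q,\bar\nu)$ with $\|\bar x\|\le C$ such that
$$\bar q_a=\bar\nu_a=0\quad(0\le a\le R),\qquad(I+2G_2)\eta(\bar x)=\delta^{4R+2}e_0,\tag{11}$$
where $e_0$ is the coordinate vector of node $0$. The first condition makes this direction invisible to node $0$. The second prevents the other nodes from lowering the right side of (9).

The second condition is equivalent to
$$\delta\bar\nu=\delta^{4R+2}Pe_0+\Theta\bar q,\tag{12}$$
where $P=\delta G_1^{-1}(I+2G_2)^{-1}=I+O(\delta^2)$ and
$$\Theta=\delta G_1^{-1}G_2(A+2I)=\sum_{j\ge1}t_j\delta^{2j}A^{j-1}(A+2I).$$
Here the $t_j$ are defined by $s\tan(s/2)=\sum_{j\ge1}t_js^{2j}$. The partial fraction expansion of the tangent gives
$$t_j=4\sum_{l\ge0}s_l^{\,j},\qquad s_l=((2l+1)\pi)^{-2}.$$
Consequently, for every nonzero $\xi\in\mathbb R^{R+1}$,
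$$\sum_{i,j=0}^Rt_{1+i+j}\,\xi_i\xi_j=4\sum_{l\ge0}s_l\Big(\sum_{i=0}^R\xi_is_l^{\,i}\Big)^2>0.\tag{13}$$

Since $A$ is tridiagonal, for $b>a$ we have, uniformly in $n$,
$$\Theta_{ab}=(-1)^{b-a}\delta^{2(b-a)}\big(t_{b-a}+O(\delta^2)\big).$$
Set $\bar q_b=(-1)^b\delta^{4R+2-2b}\xi_b$ for $R+1\le b\le2R+1$, and $\bar q_b=0$ otherwise. Define $\bar\nu$ by (12). The conditions $\bar\nu_a=0$ become
$$\sum_{b=R+1}^{2R+1}\big(t_{b-a}+O(\delta^2)\big)\xi_b=-(-1)^a\delta^{2a}P_{a0},\qquad0\le a\le R.$$
After reversing the order of its rows, the limiting matrix is the positive definite matrix in (13). For small $\delta$ the system therefore has a solution $\xi=O(1)$. Then $\bar q=O(1)$, and $\bar\nu=O(\delta)$ by (12). This establishes (11).

Now consider a feedback as in the statement, with finite defect. At $x=x_\star+s\bar x$, node $0$ has the same information as at $x_\star$. Thus $w_0(x)=w_0(x_\star)=0$. By (11), the middle term of (9) vanishes, whatever the other inputs are. Letting $s\to0$,
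$$\varepsilon(u^\delta)\ge\frac{\|\eta(\bar x)\|^2}{\|\bar x\|^2}\ge c\,\delta^{8R+4}.\qquad∎$$

**Remark 4.1.** In continuous time, this chain is passivated without communication. For each $R$ and all small $\delta$, no static digital feedback of radius $R$ preserves that storage exactly once $n\ge2R+2$, even locally and with a redefined output.

## V. A port-Hamiltonian lattice as an example

The preceding bounds concern a prescribed storage. The next example shows that a finite radius can also prevent stability.

### A. Static feedback

Let $N\ge3$ be odd. Place a scalar state and a scalar input at each node of the periodic square lattice $\mathbb Z_N^2$. With $\sigma_1,\sigma_2$ the two shifts, consider
$$\dot x=Jx+B(x+u),\qquad J=\tfrac12(\sigma_1-\sigma_1^{-1}),\quad B=\tfrac12(\sigma_2+\sigma_2^{-1}).\tag{14}$$
The decentralized feedback $u=-x+v$ gives the lossless port-Hamiltonian system $\dot x=Jx+Bv$, with $S_d=\frac12\|x\|^2$ and $y=Bx$.

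The Fourier symbols of $J$ and $B$ are $\mathrm i\sin\theta$ and $\beta=\cos\vartheta$, where $(\theta,\vartheta)$ ranges over the grid $(2\pi\mathbb Z/N)^2$. Since $N$ is odd, on this grid
$$|\beta|\ge\sin\frac\pi{2N}\ge\frac1N.\tag{15}$$
In particular, $y\ne0$ whenever $x\ne0$, which is the multi-input form of the nondegeneracy hypothesis in [1].

Put $\lambda=\mathrm i\sin\theta+\beta$. A linear translation-invariant feedback with symbol $K$ gives the sampled closed-loop eigenvalues
$$\mu=e^{\delta\lambda}+\delta\varphi(\delta\lambda)\beta K.\tag{16}$$
For $\delta<2\pi$, the factor $\varphi(\delta\lambda)$ has no zero at real $(\theta,\vartheta)$. Hence
$$K^\sharp=\frac{\mu^\sharp-e^{\delta\lambda}}{\delta\beta\varphi(\delta\lambda)},\qquad\mu^\sharp=e^{\delta(\mathrm i\sin\theta-\beta^2)},\tag{17}$$
is real analytic in $(\theta,\beta)$, the singularity at $\beta=0$ being removable. This feedback reproduces exactly, at the sampling instants, the continuous-time closed loop with damping $v=-y$.

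**Theorem 5.1.** *Fix $0<\delta<2\pi$ and let $\alpha=\operatorname{arccosh}(2\pi/\delta)$. Consider smooth static digital feedbacks for (14) that vanish at the origin and may depend on $N$ and $\delta$. Let*

- *$R_N^{\rm p}$ be the least radius of such a feedback with $\Delta S_d\le0$ near the origin;*
- *$R_N^{\rm s}$ be the least radius of a translation-invariant one that makes the origin Lyapunov stable.*

*Then, as $N\to\infty$ through odd values,*
$$R_N^{\rm p}\sim R_N^{\rm s}\sim\frac{\log N}\alpha.$$

*Proof.* Constants may depend on $\delta$, but not on $N$ or on the radius.

*Upper bound.* Expanding (17) at $\beta=0$ gives $K^\sharp=k_0(\theta)+\beta k_1(\theta,\vartheta)$, where $k_1$ is continuous and
$$k_0(\theta)=-1/\varphi(-\mathrm i\delta\sin\theta).$$
Since $|\sin\theta|\le\cosh(\operatorname{Im}\theta)$, the function $k_0$ is holomorphic for $|\operatorname{Im}\theta|<\alpha$. For any $\alpha'<\alpha$, its Fourier sum $k_0^R$ of degree $R$ has error $O(e^{-\alpha'R})$.

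Choose $c>0$ with $e^{-\delta\beta^2}\le1-2c\beta^2$ for $|\beta|\le1$. Fix a Fejér mean $\tilde k_1$ of $k_1$ such that $\|\delta\varphi(\delta\lambda)(\tilde k_1-k_1)\|_\infty\le c$. The symbol $K=k_0^R+\beta\tilde k_1$ has real Fourier coefficients, and has radius $R$ when $R$ is large. By (16),
$$|\mu|\le1-c\beta^2+C|\beta|e^{-\alpha'R}.$$
By (15), this is less than $1$ on the grid once $R\ge(\log N+C)/\alpha'$. The closed-loop matrix is normal, so it strictly decreases $S_d$. Letting $\alpha'\to\alpha$ proves the upper bound for both radii.

*Reduction of the lower bound.* In the stability problem, the Jacobian of the feedback at the origin must give $|\mu|\le1$ on the grid. In the passivation problem, it must give a closed-loop matrix of norm at most one. That condition is convex in the gain and invariant under lattice translations, so averaging over translations preserves both it and the radius [15].

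In either case we obtain a trigonometric polynomial $K$ of degree at most $R$ with $|\mu|\le1$ on the grid. Put $d=R+1$. We may assume $d\le N/(4\pi)$, since otherwise the lower bound is immediate.

*An interpolation condition.* By (16), $Q=\beta K$ is bounded by $C$ on the grid. Every point is within $\pi/N$ of the grid in each coordinate, so Bernstein's inequality gives
$$\|Q\|_\infty\le C+\frac{2\pi d}N\|Q\|_\infty.$$
Thus $Q$ is uniformly bounded, and its derivatives of order $j$ are $O(d^j)$. In particular,
$$k(\theta):=K(\theta,\pi/2)=-\partial_\vartheta Q(\theta,\pi/2)$$
satisfies $\|k\|_\infty\le Cd$.

The function $\Psi=|\mu|^2-1$ vanishes on the line $\vartheta=\pi/2$ and has second derivatives $O(d^2)$. For each grid value of $\theta$, it is nonpositive at grid points on both sides of that line, within distance $2\pi/N$. Taylor's formula on the two sides gives
$$|\partial_\vartheta\Psi(\theta,\pi/2)|\le Cd^2/N.$$
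The bound on the mixed derivative extends this estimate to all real $\theta$.

Differentiating (16), we find $\partial_\vartheta\Psi(\theta,\pi/2)=-\delta\Lambda(\theta)$, where
$$\Lambda(\theta)=2+\varphi(-\mathrm i\delta\sin\theta)\,k(\theta)+\varphi(\mathrm i\delta\sin\theta)\,\overline{k(\bar\theta)}.$$
Hence $\|\Lambda\|_\infty\le Cd^2/N$.

*The sampling frequency at a complex wave number.* The function $\Lambda$ is entire and $2\pi$-periodic. At $\theta_*=\pi/2+\mathrm i\alpha$ we have $\delta\sin\theta_*=2\pi$. Both factors $\varphi$ vanish there, so $\Lambda(\theta_*)=2$ for every feedback.

Fix $\tau>\alpha$. Since $k$ has degree at most $R$, we have $|\Lambda|\le C_\tau d\,e^{R\tau}$ on the line $\operatorname{Im}\theta=\tau$. Hadamard's three-lines theorem yields
$$2\le(Cd^2/N)^{1-\alpha/\tau}\,(C_\tau d\,e^{R\tau})^{\alpha/\tau}.$$
Therefore
$$(1-\alpha/\tau)\log N\le\alpha R+2\log(R+1)+C'_\tau.$$
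Letting $N\to\infty$ and then $\tau\to\infty$ gives $\liminf R/\log N\ge1/\alpha$. ∎

**Remark 5.1.** The Taylor coefficients of $K^\sharp$ in $\delta$ are polynomials in $J$ and $B$. So, for each fixed $\delta<2\pi$, every truncation of this exact controller is unstable on all sufficiently large odd lattices. A different continuous positive definite storage cannot restore passivity, because it would imply Lyapunov stability.

### B. Feedback with memory

Add an integrator at each node:
$$\dot z=Jz+B(z+\xi),\qquad\dot\xi=u.\tag{18}$$
With $y=z+\xi$, the backstepping feedback $u=-Jz-B(y+z)+v$ has radius one. It gives $\dot S_d=y^\top v$ for $S_d=\frac12(\|z\|^2+\|y\|^2)$. For $v=0$, the continuous-time loop is thus stable uniformly in $N$.

Consider linear digital controllers with finitely many states per node,
$$\chi_{k+1}=F_1\chi_k+F_2x_k,\qquad u_k=F_3\chi_k+F_4x_k,\qquad x=(z,\xi).\tag{19}$$
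The entries of the $F_j$ are Laurent polynomials in $\sigma_1,\sigma_2$, which may depend on $\delta$ but not on $N$.

**Theorem 5.2.** *For every $\delta>0$ and every controller (19), the sampled closed-loop matrices $\mathcal M_N$ of (18) satisfy*
$$\sup_{N\ \mathrm{odd}}\ \sup_{k\ge0}\|\mathcal M_N^k\|=\infty.$$

*Proof.* Put $\zeta(\theta)=e^{\mathrm i\delta\sin\theta}$. We first record an elementary fact:

(∗) If $P(\theta,Z)$ is a polynomial in $Z$ with trigonometric polynomial coefficients, and $P(\theta,\zeta(\theta))=0$ for infinitely many $\theta\in[0,2\pi]$, then $P=0$.

Indeed, the identity extends to all complex $\theta$. There are infinitely many points modulo $2\pi$ with $\delta\sin\theta\in2\pi\mathbb Z$, so $P(\cdot,1)$ vanishes identically. Divide $P$ by $Z-1$ and repeat.

Suppose now that the supremum is finite. The grids are dense, so the closed-loop symbol is power bounded at every real $(\theta,\vartheta)$. At $\vartheta=\pi/2$ it has the triangular form
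$$z^+=\zeta z,\qquad\binom{\xi}{\chi}^{\!+}=A_c(\theta)\binom\xi\chi+b_c(\theta)z.$$
Here $A_c$ and $b_c$ are trigonometric polynomials, and $A_c(\theta)$ is power bounded. Let $h(\theta,Z)$ be the first component of $(ZI-A_c)^{-1}b_c$. Define $h^*$ in the same way from the complex conjugates of $A_c$ and $b_c$.

By (∗), $\det(\zeta I-A_c)\ne0$ for all but finitely many $\theta\in[0,2\pi]$. For these $\theta$, the eigenvalue $\zeta$ is simple, with left eigenvector $(1,0)$ and right eigenvector $(1,(\zeta I-A_c)^{-1}b_c)$. Along the latter, the hold produces
$$\xi(t)=h(\theta,\zeta)\big(1+(\zeta-1)t/\delta\big),\qquad0\le t\le\delta.$$
Let $\mu(\vartheta)$ be the eigenvalue branch through $\zeta$. The first row of the symbol is given by $z^+=e^{\delta\lambda}z+\beta\int_0^\delta e^{\lambda(\delta-t)}\xi(t)\,dt$. For $\sin\theta\ne0$, first-order perturbation therefore gives
$$\mu'(\pi/2)=-\delta\zeta\Big(1+h(\theta,\zeta)\frac{2-\zeta-\zeta^{-1}}{\delta^2\sin^2\theta}\Big).$$

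Since $|\mu|\le1$, with equality at $\pi/2$, the expression in parentheses has zero real part. Thus
$$(2-Z-Z^{-1})\big(h(\theta,Z)+h^*(\theta,Z^{-1})\big)=-2\delta^2\sin^2\theta\tag{20}$$
at $Z=\zeta(\theta)$. After clearing denominators, (∗) shows that (20) is an identity in $Z$ for every real $\theta$.

Take $\theta=\pi/2$ and let $Z\to1$. Because $A_c$ is power bounded, $h$ and $h^*$ have at most simple poles at $1$. The first factor in (20) has a double zero there. The left side tends to $0$, while the right side equals $-2\delta^2$. This is a contradiction. ∎

**Remark 5.2.** For small $\delta$, uniform stability of (18) is possible with unrestricted radius. Let $\varphi_2(s)=(\varphi(s)-1)/s$, and evaluate $\varphi,\varphi_2$ at $\delta\lambda$. The sampled plant is
$$z^+=e^{\delta\lambda}z+\delta\beta\big(\varphi\,\xi+\varphi_2(\xi^+-\xi)\big),\qquad\xi^+=\xi+\delta u.$$
The symbol $H=K^\sharp\varphi/(\varphi+(\mu^\sharp-1)\varphi_2)$ stays uniformly bounded as $\delta\to0$. For fixed small $\delta$, the requirement $\xi^+=Hz^+$ thus defines a static feedback with gain bounded independently of $N$. After one step, each mode lies on the line $\xi=Hz$, where it is multiplied by $\mu^\sharp$.

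## VI. Conclusions and Perspectives

For frictionless, fully actuated mechanical systems under potential shaping, a digital feedback of degree $m$ can preserve the dissipation inequality to order $4m+3$ on bounded sets. Pendula show that this order is optimal for differentiable coefficients, and that $8R+4$ is the optimal order for static feedbacks of radius $R$ on sufficiently long chains. The lattice example shows that an exact digital design can exist while each of its truncations is unstable on large networks.

Two questions remain open. The construction relies on time reversal and full actuation, and the optimal order for underactuated designs that admit exact matching is not determined here. The bounds that do not prescribe the storage assume translation invariance, and we do not know whether controllers that differ from node to node can avoid them.

## References

[1] M. Mattioni, A. Moreschini, S. Monaco, D. Normand-Cyrot, "On feedback passivation under sampling," arXiv:2103.10078, 2021.

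[2] R. Ortega, A. van der Schaft, I. Mareels, B. Maschke, "Putting energy back in control," *IEEE Control Systems Magazine*, 21(2), 2001.

[3] S. Stramigioli, C. Secchi, A. van der Schaft, C. Fantuzzi, "Sampled data systems passivity and discrete port-Hamiltonian systems," *IEEE Trans. Robotics*, 21(4), 2005.

[4] S. Monaco, D. Normand-Cyrot, F. Tiefensee, "Sampled-data stabilization; a PBC approach," *IEEE Trans. Automatic Control*, 56(4), 2011.

[5] D. Nešić, L. Grüne, "Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation," *Automatica*, 41(7), 2005.

[6] F. Tiefensee, S. Monaco, D. Normand-Cyrot, "IDA-PBC under sampling for port-controlled Hamiltonian systems," *Proc. American Control Conference*, 2010.

[7] V. Tanasa, S. Monaco, D. Normand-Cyrot, "Backstepping control under multi-rate sampling," *IEEE Trans. Automatic Control*, 61(5), 2016.

[8] M. Mattioni, A. Moreschini, S. Monaco, D. Normand-Cyrot, "Discrete-time energy-balance passivity-based control," *Automatica*, 146, 110662, 2022.

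[9] M. Mattioni, P. Borja, "Digital passivity-based control of underactuated mechanical systems," *Automatica*, 173, 112096, 2025.

[10] P. Kotyczka, T. Thoma, "Symplectic discrete-time energy-based control for nonlinear mechanical systems," *Automatica*, 133, 109842, 2021.

[11] L. Zhang, P. Kotyczka, "Sampled-data control using Hermite-Obreschkoff methods with an IDA-PBC example," arXiv:2501.11495, 2025.

[12] N. Obreschkoff, "Neue Quadraturformeln," *Abh. Preuss. Akad. Wiss. Math.-Nat. Kl.*, 4, 1940.

[13] J. Anderson, N. Matni, Y. Chen, "Sparsity preserving discretization with error bounds," arXiv:1903.11267, 2019.

[14] S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[15] B. Bamieh, F. Paganini, M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automatic Control*, 47(7), 2002.

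[16] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.
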